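\documentclass{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\def\argmax{\mathop{\mathrm{argmax}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Hybrid Batch Bayesian Optimization\\ with Linear Error and Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to parallelize Bayesian optimization is to simulate the outcomes of pending experiments and continue with sequential Expected Improvement (EI). Azimi, Jalali and Fern bounded the displacement of the second experiment of such a batch by the square root of the simulation error, under a curvature condition. We prove a linear bound for every batch size and show that this exponent is optimal. We then treat the entire run, without any curvature condition. We give a hybrid algorithm in which every accepted experiment attains a fraction $1-\eta$ of the maximum of the true sequential EI. With batch size $n_b$ and a noise-free objective of RKHS norm at most $B$, it accepts $N$ experiments, or reaches simple regret $\varepsilon$, within $N/n_b+O((1+B^2+\log(1/\varepsilon))/\eta)$ rounds. The constant is the same for all kernels and dimensions. For the Gaussian kernel, we show that no batch algorithm can improve the term $B^2/\eta$ by more than a constant factor.
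\end{abstract}

\section{Introduction}
Bayesian optimization (BO) uses a limited number of expensive experiments to search for a point of
\[
\argmax_{x\in\X} f(x),
\]
where $\X\subset\mathbb{R}^d$ is compact and $f$ is unknown. It fits a Gaussian process (GP) to the available outcomes and selects experiments by a criterion such as Expected Improvement (EI) \cite{jones}. A \emph{sequential} policy sees each outcome before its next decision. A \emph{batch} policy saves time by running several experiments in one round, and so must decide with less information.

Many batch policies imitate a sequential one. Azimi et al.\ \cite{azimi10} match simulated sequential runs. Ginsbourger et al.\ \cite{gins} replace pending outcomes by a constant (\emph{constant liar}) or by the posterior mean (\emph{kriging believer}). Azimi, Jalali and Fern \cite{ajf} quantified the effect of such a replacement. Suppose the outcome $y_1$ at $x_1$ is replaced by $\hat y_1$, so that EI selects $x_2$ instead of $x_2^*$. Their Theorem 3 states that
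\begin{equation}\label{eq:old}
\|x_2^*-x_2\|_2^2\le\frac{2}{\Sigma_{\min}}\left(1+\frac{\max(\sigma_\Ob(x_2),\sigma_\Ob(x_2^*))}{\sigma_\Ob(x_1)}\right)|\hat y_1-y_1|.
\end{equation}
Here $\sigma_\Ob$ is the posterior standard deviation before the batch, and $\Sigma_{\min}$ is the least singular value of the Hessian of the simulated EI between the two points. This bound covers one decision. It is void when a valley of the simulated EI separates the two points, and it does not control the number of rounds.

Later theory has concentrated on regret. Desautels et al.\ \cite{des} and Calandriello et al.\ \cite{cal} analyzed upper confidence bound policies with adaptive batch sizes. Li and Scarlett \cite{li} and Ma et al.\ \cite{ma} studied elimination with few batches. Recently, Sugiura et al.\ \cite{sug} bounded the Bayesian regret of a randomized believer, and Takeno and Iwazaki \cite{tak} improved the dependence on the batch size for Thompson sampling. These guarantees depend on the information gain of the kernel, and they do not compare the selected experiments with those of sequential EI. To our knowledge, \eqref{eq:old} has remained the best such comparison.

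In this paper, we first replace the square root implied by \eqref{eq:old} with a linear bound that holds at every position of a batch. Next, we measure a decision by its true sequential EI, which needs no curvature. We bound the loss \emph{relative to the current maximum of EI}, and deduce that the algorithm of \cite{ajf} is accurate outside an explicitly bounded number of rounds.

Our main result, Theorem \ref{thm:main}, concerns an algorithm that runs a batch and then accepts its longest accurate prefix. The accepted experiments form a run of sequential EI with relative maximization error at most $\eta$. The number of rounds exceeds the ideal $N/n_b$ only by an additive term, whose dependence on $\eta$ and on the norm of $f$ is optimal. The idea of drafting and then verifying comes from speculative execution, as used in decoding \cite{lev}. Relaxing a greedy rule in order to parallelize it is also classical \cite{brs}.

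Section \ref{sec:gp} collects the facts we need about GPs. Section \ref{sec:hybrid} gives the error bounds and the algorithm, Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:con} concludes. Proofs are in the appendix. Throughout, $C$ denotes an absolute constant that may change from line to line.

\section{Gaussian Process}\label{sec:gp}
We use a zero-mean GP with a fixed continuous kernel $k$ such that $k(x,x)\le1$. Let $\Hk$ be its reproducing kernel Hilbert space (RKHS), and write $k_z=k(z,\cdot)$. As in \cite{ajf}, outcomes are noise-free.

For an observation set $\Ob$, let $P_\Ob$ be the orthogonal projection onto the span of the $k_x$ at the observed inputs. The posterior mean $\mu_\Ob$ is the interpolant of the data in this span, and $\sigma_\Ob(z)=\|(I-P_\Ob)k_z\|_\Hk$. We consider only data that have an interpolant. This is automatic if the kernel matrix is invertible or the outcomes come from a function in $\Hk$. The best observed outcome is $M_\Ob$.

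\begin{definition}\label{def:err}
Let $\bx=(x_1,\dots,x_m)$ be pending experiments with true outcomes $\by$ and simulated outcomes $\widehat\by$. Let $\mu,M$ be the posterior mean and best outcome given $\Ob$ and $(\bx,\by)$. Let $\widehat\mu,\widehat M$ be those given $\Ob$ and $(\bx,\widehat\by)$. Both posteriors have the standard deviation $\sigma_{\Ob,\bx}$. The \emph{simulation error} is $\delta=\|\mu-\widehat\mu\|_\Hk$.
\end{definition}

If the covariance matrix $\Gamma$ of the pending outcomes given $\Ob$ is invertible, then $\delta^2=(\by-\widehat\by)^T\Gamma^{-1}(\by-\widehat\by)$. For $m=1$ this gives $\delta=|y_1-\hat y_1|/\sigma_\Ob(x_1)$. The following standard estimate says that the mean can be wrong only where the batch reduces the variance.

\begin{lemma}\label{lem:mean}
For every $z$,
\[
|\mu(z)-\widehat\mu(z)|\le\delta\sqrt{\sigma_\Ob^2(z)-\sigma_{\Ob,\bx}^2(z)}.
\]
\end{lemma}

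A \emph{run} is a sequence of experiments $x_1,x_2,\dots$ added to a nonempty initial observation set. We write $\Ob_t,\mu_t,\sigma_t,M_t$ for the quantities above after the true outcomes at $x_1,\dots,x_t$ are added. For runs we assume $\|f\|_\Hk\le B$. Then $\mu_t=P_{\Ob_t}f$, so the increments of the mean are orthogonal. Hence $\delta_{s,t}:=\|\mu_t-\mu_s\|_\Hk$ satisfies
\begin{equation}\label{eq:energy}
\delta_{r,t}^2=\delta_{r,s}^2+\delta_{s,t}^2\quad(r\le s\le t),\qquad \delta_{0,t}\le B.
\end{equation}

{\bf Remark:} The believer choice $\widehat\by=\mu_\Ob(\bx)$ gives $\widehat\mu=\mu_\Ob$. Its simulation error on $x_{s+1},\dots,x_t$ is therefore $\delta_{s,t}$. By \eqref{eq:energy}, the squared errors of all batches sum to at most $B^2$, whatever their sizes.

\section{Hybrid Batch Bayesian Optimization}\label{sec:hybrid}
Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$. Put
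\[
G(a,\sigma)=\mathbb{E}(a+\sigma Z)_+,\qquad \tau(u)=G(u,1)=u\Phi(u)+\phi(u).
\]
The function $G$ is convex and positively homogeneous. For $\sigma>0$ we have $\partial_aG=\Phi(a/\sigma)\in(0,1)$ and $\partial_\sigma G=\phi(a/\sigma)\in(0,0.4)$. In particular, $G(a,\sigma)\le a_++0.4\sigma$.

\begin{definition}
The EI given $\Ob$ is $EI_\Ob=G(\mu_\Ob-M_\Ob,\sigma_\Ob)$. With pending experiments, the true and the simulated EI are
\[
EI=G(\mu-M,\sigma_{\Ob,\bx}),\qquad\widehat{EI}=G(\widehat\mu-\widehat M,\sigma_{\Ob,\bx}).
\]
We let $x^*$ be a maximizer of $EI$ and $\hat x$ a maximizer of $\widehat{EI}$.
\end{definition}

Thus $\hat x$ is experiment $m+1$ of the batch, and $x^*$ is what sequential EI would select after seeing the first $m$ outcomes. For $m=1$ these are the two points of \eqref{eq:old}.

\begin{theorem}\label{thm:linear}
Let $\X$ be convex with $\hat x$ in its interior, and let $z\mapsto k_z\in\Hk$ be differentiable with derivative of norm at most $\ell$. Suppose that $\sigma_{\Ob,\bx}(x^*)>0$, that $\widehat{EI}$ is $C^2$ near the segment $[\hat x,x^*]$, and that the singular values of its Hessian on this segment are at least $\Sigma_{\min}>0$. Then, for every $m$ and every $\widehat\by$,
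\[
\|x^*-\hat x\|_2\le\frac{\ell}{\Sigma_{\min}}\left(1+\big(1+\|\widehat\mu\|_\Hk\big)\frac{\bar\sigma}{\sigma_{\Ob,\bx}(x^*)}\right)\delta,
\]
where $\bar\sigma$ is the largest value of $\sigma_\Ob$ at $x_1,\dots,x_m,x^*$. The order $\delta$ cannot be replaced by $o(\delta)$, even for $m=d=1$ and the Gaussian kernel.
\end{theorem}

{\bf Remark 1:} For the kernel $\exp(-\|x-x'\|_2^2/l)$ of \cite{ajf}, one can take $\ell=\sqrt{2/l}$. The interior assumption supplies the vanishing gradient that the proof of \eqref{eq:old} also uses. No assumption on $f$ is needed. The gain is in the exponent; the constants of the two bounds differ.

{\bf Remark 2:} The proof compares gradients instead of values, a standard device in perturbation analysis \cite{bs}.

When EI has two distant peaks of almost equal height, a tiny error can move its maximizer far. Either peak is then a good choice. We therefore turn to the true EI of the selected point. An additive bound on the scale of $\sigma_\Ob$, such as Lemma 1 of \cite{ajf}, is too weak for this, since EI can be exponentially smaller than $\sigma_\Ob$. The next lemma gives relative bounds. Define the increasing function
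\[
\omega(\delta)=\delta/\tau(-\delta).
\]
Since $\tau(-1/2)>1/6$, we have $\omega(\delta)\le6\delta$ for $\delta\le1/2$.

\begin{lemma}\label{lem:rel}
Let $0\le\sigma'\le\sigma$ and $|a'-a|\le\delta\sqrt{\sigma^2-\sigma'^2}$. Then
\begin{equation}\label{eq:first}
|G(a',\sigma')-G(a,\sigma')|\le\omega(\delta)\,G(a,\sigma).
\end{equation}
If also $a\le\sigma$ and $\delta\le1$, then, with an absolute constant $C_1$,
\begin{equation}\label{eq:second}
|G(a',\sigma')-G(a,\sigma')|\le\tfrac12\big(G(a,\sigma)-G(a,\sigma')\big)+C_1\delta^2G(a,\sigma).
\end{equation}
\end{lemma}

The first inequality yields a linear bound that needs no smoothness, convexity or curvature.

\begin{theorem}\label{thm:value}
If $\widehat\by=\mu_\Ob(\bx)$, then for every $m$,
\[
EI(x^*)-EI(\hat x)\le4\,\omega(\delta)\max_z EI_\Ob(z).
\]
\end{theorem}

We now pass from one batch to an entire run.

\begin{definition}
For a run, let $EI_t=EI_{\Ob_t}$ and $\Lambda_t=\max_zEI_t(z)$. For $\eta\in(0,1)$, the experiment $x_{t+1}$ is \emph{$\eta$-faithful} if $EI_t(x_{t+1})\ge(1-\eta)\Lambda_t$. A run is $\eta$-faithful if all its experiments are. We put
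\[
L_N=\log\frac{\Lambda_0}{\min_{0\le t<N}\Lambda_t},
\]
with $L_N=\infty$ if the minimum is zero.
\end{definition}

An $\eta$-faithful run is a run of sequential EI whose inner maximization has relative error at most $\eta$. Multiplicative accuracy of this kind was studied for sequential policies in \cite{kim}. The next lemma divides any run into a few phases in which the posterior mean and the scale of EI change little.

\begin{lemma}\label{lem:phase}
For any run with $L_N<\infty$, the set $\{0,\dots,N-1\}$ splits into at most $C(1+B^2+L_N)$ intervals, called \emph{phases}, with the following property. If $t$ lies in the phase that starts at $p$, then
\[
\delta_{p,t}\le\tfrac12,\qquad\tfrac12\Lambda_p\le\Lambda_t\le4\Lambda_p,\qquad M_t-M_p\le4\Lambda_p.
\]
\end{lemma}

Together with Theorem \ref{thm:value}, this gives a guarantee for existing algorithms. It covers the kriging believer, and Algorithm 1 of \cite{ajf} with the posterior mean as predictor and any stopping threshold.

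\begin{theorem}\label{thm:kb}
Suppose each batch is built by repeatedly maximizing $\widehat{EI}$ with $\widehat\by=\mu_\Ob(\bx)$, using any rule for the batch size. Then those of the first $N$ experiments that are not $\eta$-faithful lie in at most $C(1+L_N+B^2/\eta^2)$ batches.
\end{theorem}

Inequality \eqref{eq:second} allows us to do better. It makes the error \emph{quadratic} in $\delta$, apart from a term that can be charged to the decrease of EI. Algorithm \ref{alg} is designed around this. After its first point, it drafts only where the condition $a\le\sigma$ holds. It never lets a simulated outcome raise the best observed value. Finally, it checks the batch once the outcomes arrive.

\begin{algorithm}[h]
\caption{Verified Hybrid Batch Expected Improvement}\label{alg}
{\bf Input:} Run length $n_l$, batch size $n_b$, tolerance $\eta$, initial observations $\Ob_0$.
\begin{algorithmic}
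\STATE $t\gets0$.
\WHILE{$t<n_l$}
\STATE $s\gets t$, \quad $b\gets\min(n_b,n_l-s)$, \quad $S\gets\{z\in\X:\mu_s(z)-M_s\le\sigma_s(z)\}$.
\STATE $z_1\gets\argmax_{z\in\X}EI_s(z)$.
\FOR{$j=2,\dots,b$}
\STATE $z_j\gets\argmax_{z\in S}G\big(\mu_s(z)-M_s,\ \sigma_{\Ob_s,(z_1,\dots,z_{j-1})}(z)\big)$.
\ENDFOR
\STATE Evaluate $f$ at $z_1,\dots,z_b$ in one round, and set $j\gets1$.
\WHILE{$j\le b$ and $EI_t(z_j)\ge(1-\eta)\Lambda_t$}
\STATE Accept $x_{t+1}\gets z_j$, and set $\Ob_{t+1}\gets\Ob_t\cup\{(z_j,f(z_j))\}$.
\STATE $t\gets t+1$, \quad $j\gets j+1$.
\ENDWHILE
\ENDWHILE
\STATE {\bf return} the run $x_1,\dots,x_{n_l}$ and the best outcome seen.
\end{algorithmic}
\end{algorithm}

The set $S$ is compact and contains the observed inputs, so all maximizers exist. Ties are broken arbitrarily. The point $z_1$ is always accepted. Outcomes that are not accepted are left out of the model.

\begin{theorem}\label{thm:main}
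Let $\|f\|_\Hk\le B$. The run accepted by Algorithm \ref{alg} is $\eta$-faithful. For every $N\le n_l$, its first $N$ experiments are accepted within
\[
\frac{N}{n_b}+R\quad\text{rounds},\qquad R=\frac{C\,(1+B^2+L_N)}{\eta},
\]
using at most $N+n_bR$ evaluations. The constant $C$ does not depend on the kernel, the domain or the dimension.
\end{theorem}

The quantity $L_N$ can be large only after the optimization has essentially succeeded. This gives a bound in terms of the simple regret $\max f-M_t$.

\begin{corollary}\label{cor}
Let $\varepsilon\in(0,1)$ and $N\le n_l$. Within
\[
\frac N{n_b}+\frac{C\,\big(1+B^2+\log(1/\varepsilon)\big)}{\eta}
\]
rounds, Algorithm \ref{alg} either accepts $N$ experiments or has simple regret below $\varepsilon$.
\end{corollary}

{\bf Remark 1:} The algorithm needs neither $B$ nor $\varepsilon$. Any guarantee that holds for all $\eta$-faithful sequential runs holds for its accepted run. If it takes $T$ rounds, the speedup $1-T/N$ used in \cite{ajf} is within $R/N$ of its largest possible value $1-1/n_b$.

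{\bf Remark 2:} The overhead is logarithmic in $1/\varepsilon$. In contrast, for a Mat\'ern kernel of smoothness $\nu$, any method needs order $\varepsilon^{-d/\nu}$ experiments in the worst case \cite[Theorem 1]{bull}.

\section{Lower Bounds}\label{sec:lower}
\textbf{Setting.} We now allow any randomized algorithm that makes at most $n_b$ evaluations per round. It may query any points and reuse or reorder all outcomes. To produce a run, it must at least evaluate every point of that run.

\textbf{Results.} Our first construction uses the Gaussian kernel.

\begin{theorem}\label{thm:lb}
Let $0<\eta\le1/64$, and let $K\ge2$ and $D\ge1$ be integers. There are a finite domain, a Gaussian kernel, one initial observation and a random $f$ with $\|f\|_\Hk^2\le1+16\eta D$ such that:
\begin{enumerate}
\item Every $\eta$-faithful run reaches the maximizer of $f$ at a step $N\le KD$, and $L_N=0$.
\item Any algorithm has probability at most $1/2$ of evaluating this maximizer within $\lfloor D/\lceil\log_K(2Dn_b)\rceil\rfloor$ rounds.
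\end{enumerate}
\end{theorem}

{\bf Remark 1:} Given $B\ge2$, take $D=\lfloor(B^2-1)/(16\eta)\rfloor$, so that $D\ge\max(12,B^2/(32\eta))$. For any $n_b\ge D^2$, take $K=\lfloor n_b/D\rfloor\ge D$. Then $N\le n_b$ and $2Dn_b\le2K^2(K+1)\le K^4$. With probability at least $1/2$, any algorithm needs at least $D/4\ge B^2/(128\eta)$ rounds. Algorithm \ref{alg} needs at most $CB^2/\eta$. So this term of Theorem \ref{thm:main} is optimal up to a constant.

{\bf Remark 2:} A positive tolerance is necessary. Take $K=2$ and $\eta=1/(64D)$, so that $\|f\|_\Hk^2\le5/4$. Exact sequential EI finds the maximizer within $2D$ steps, but reproducing its run takes order $D/\log(2Dn_b)$ rounds.

The term $L_N$ cannot be removed either.

\begin{theorem}\label{thm:lb2}
For every integer $D\ge200$ there are a finite domain, a kernel, two initial observations and a random $f$ with $\|f\|_\Hk^2=2$ such that the $\frac14$-faithful run of length $N=D+1$ is unique and has $L_N=2D\log D$. Any algorithm has probability at most $1/2$ of evaluating its last point within $\lfloor D/\lceil\log_2(2Dn_b)\rceil\rfloor$ rounds.
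\end{theorem}

With $n_b=N$, this is a lower bound of order $L_N/\log^2L_N$. For fixed $\eta\le1/4$, the dependence on $L_N$ in Theorem \ref{thm:main} is thus optimal up to logarithmic factors.

\section{Conclusion}\label{sec:con}
We strengthened the comparison between simulated and sequential EI in two ways. First, the distance between their decisions is linear in the simulation error at every position of a batch, and this order is exact. Second, a whole run of $\eta$-accurate sequential EI can be produced with an additive overhead of $O((1+B^2+L_N)/\eta)$ rounds, for every kernel.

The term $B^2/\eta$ is optimal and a term in $L_N$ is necessary. We do not know whether the product $L_N/\eta$ is necessary. The results on runs assume noise-free outcomes, a fixed kernel and an objective in its RKHS, so they do not cover typical GP sample paths.

\appendix
\section{Proof of Lemma \ref{lem:mean}}
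The function $\mu-\widehat\mu$ lies in the range of $P_{\Ob,\bx}$ and vanishes at the inputs of $\Ob$. It therefore lies in the range of the projection $P=P_{\Ob,\bx}-P_\Ob$. Hence $\mu(z)-\widehat\mu(z)=\langle\mu-\widehat\mu,Pk_z\rangle_\Hk$. Since $\|Pk_z\|_\Hk^2=\sigma_\Ob^2(z)-\sigma_{\Ob,\bx}^2(z)$, the Cauchy--Schwarz inequality finishes the proof. \qed

\section{Proof of Theorem \ref{thm:linear}}
Let $w=x^*-\hat x$. At the interior maximizer $\hat x$, the gradient of $\widehat{EI}$ vanishes and its Hessian is negative semidefinite. The eigenvalues of the Hessian are continuous and avoid $(-\Sigma_{\min},\Sigma_{\min})$ on the segment. They are therefore at most $-\Sigma_{\min}$ throughout. Integration gives
\[
\langle\nabla\widehat{EI}(x^*),w\rangle\le-\Sigma_{\min}\|w\|_2^2.
\]
Optimality of $x^*$ on the convex set $\X$ gives $\langle\nabla EI(x^*),w\rangle\ge0$. Thus
\begin{equation}\label{eq:grad}
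\Sigma_{\min}\|w\|_2\le\|\nabla EI(x^*)-\nabla\widehat{EI}(x^*)\|_2.
\end{equation}

Write $\sigma=\sigma_{\Ob,\bx}$, $u=(\mu-M)/\sigma$ and $\hat u=(\widehat\mu-\widehat M)/\sigma$. At $x^*$,
\[
\nabla EI-\nabla\widehat{EI}=\Phi(u)\nabla(\mu-\widehat\mu)+\big(\Phi(u)-\Phi(\hat u)\big)\nabla\widehat\mu+\big(\phi(u)-\phi(\hat u)\big)\nabla\sigma.
\]
The reproducing property gives $\|\nabla g\|_2\le\ell\|g\|_\Hk$ for $g\in\Hk$. The projection formula for $\sigma$ gives $\|\nabla\sigma\|_2\le\ell$. Both $\Phi$ and $\phi$ are $\frac12$-Lipschitz. So the right side of \eqref{eq:grad} is at most
\[
\ell\delta+\tfrac12\ell\,(1+\|\widehat\mu\|_\Hk)\,|u-\hat u|.
\]
By Lemma \ref{lem:mean}, $|\mu(x^*)-\widehat\mu(x^*)|\le\delta\bar\sigma$ and $|M-\widehat M|\le\max_i|y_i-\hat y_i|\le\delta\bar\sigma$. Hence $|u-\hat u|\le2\delta\bar\sigma/\sigma(x^*)$, and the bound follows.

For sharpness, take $k(z,z')=e^{-(z-z')^2}$, no earlier observations, and a first experiment at $0$ with outcome $y>0$. Parametrize $z>0$ by $k(z,0)=\cos\theta$ with $\theta\in(0,\pi/2)$. Then $EI=G(y\cos\theta-y,\sin\theta)$ and $u=-y\tan(\theta/2)$, so
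\[
\partial_\theta EI=-\cos\theta\;\Phi(u)\,\Psi(\theta,y),\qquad\Psi=y\tan\theta-H\big(y\tan(\theta/2)\big),
\]
where $H(v)=\phi(v)/\Phi(-v)=\mathbb{E}[Z\mid Z>v]$. We have $H'=H(H-v)>0$ and $1-H'=\mathrm{Var}(Z\mid Z>v)>0$. It follows that $\partial_\theta\Psi>0$ and $\partial_y\Psi>0$. Also $\Psi(0,y)<0$, and $\Psi\to\infty$ as $\theta\to\pi/2$.

So EI has a unique maximizer $z(y)$ on $[0,\infty)$, with a negative second derivative there. The implicit function theorem gives $z'(y)\ne0$. Take $\X=[0,z(1)+1]$ and $\hat y=1$, and let $y\to1$. The hypotheses hold with constants bounded uniformly, $\delta=|y-1|$, and $|x^*-\hat x|/\delta\to|z'(1)|>0$. \qed

\section{Proof of Lemma \ref{lem:rel}}
Let $v=\sqrt{\sigma^2-\sigma'^2}$. We may assume $v>0$, since otherwise $a'=a$. Put $g=G(a,\sigma)$ and $h(\xi)=G(a+v\xi,\sigma')$. The function $h$ is nonnegative, nondecreasing and convex. Adding independent Gaussians shows that $\mathbb{E}h(Z)=g$.

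Write $h'$ for the right derivative. The left side of \eqref{eq:first} is at most $\delta h'(\delta)$. Moreover, $h(\xi)\ge h'(\delta)(\xi-\delta)_+$ for all $\xi$. Taking expectations gives, for every $\delta\ge0$,
\begin{equation}\label{eq:slope}
h'(\delta)\le g/\tau(-\delta).
\end{equation}
This proves \eqref{eq:first}.

For \eqref{eq:second}, it suffices to show
\begin{equation}\label{eq:claim}
h'(1)^2\le C\,g\,(g-h(0)),
\end{equation}
because then $\delta h'(\delta)\le\delta h'(1)\le\frac12(g-h(0))+\frac C2\delta^2g$. By homogeneity, assume $\sigma=1$, so that $a\le1$. Put $A=1+|a|$. The Gaussian tail expansion and continuity give, uniformly in $a\le1$,
\begin{equation}\label{eq:mills}
\Phi(a)\asymp\phi(a)/A,\qquad g=\tau(a)\asymp\phi(a)/A^2,
\end{equation}
where $\asymp$ means equality up to absolute constant factors.

Suppose first that $v\le1/(2A)$, so that $\sigma'^2\ge3/4$. For $r\in[\sigma',1]$ we have $a^2/r^2-a^2\le a^2v^2/\sigma'^2\le1/3$. Since $1-\sigma'\ge v^2/2$,
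\begin{equation}\label{eq:gap}
g-h(0)=\int_{\sigma'}^1\phi(a/r)\,dr\ge\tfrac12v^2e^{-1/6}\phi(a)\ge\tfrac13v^2\phi(a).
\end{equation}
Next, $\Phi(x/\sigma')\le2\Phi(x)$ for every real $x$, as one checks separately for each sign. Also $\phi\le e^{|a|v}\phi(a)\le e^{1/2}\phi(a)$ on $[a,a+v]$. Hence
\[
h'(1)=v\,\Phi\Big(\frac{a+v}{\sigma'}\Big)\le2v\big(\Phi(a)+ve^{1/2}\phi(a)\big)\le\frac{Cv\,\phi(a)}{A}.
\]
With \eqref{eq:mills} and \eqref{eq:gap}, this gives \eqref{eq:claim}.

Now suppose that $v>1/(2A)$. The difference $g-h(0)$ increases with $v$. So \eqref{eq:gap} at $v=1/(2A)$ gives $g-h(0)\ge\phi(a)/(12A^2)\ge g/C$. Then \eqref{eq:claim} follows from \eqref{eq:slope} with $\delta=1$. \qed

\section{Proof of Theorem \ref{thm:value}}
Here $\widehat\mu=\mu_\Ob$. By Lemma \ref{lem:mean}, \eqref{eq:first} and $M\ge M_\Ob$, at every point
\[
|G(\mu-M,\sigma_{\Ob,\bx})-G(\mu_\Ob-M,\sigma_{\Ob,\bx})|\le\omega(\delta)G(\mu_\Ob-M,\sigma_\Ob)\le\omega(\delta)EI_\Ob.
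\]
Applying \eqref{eq:first} at each $x_i$, where $\sigma'=0$, gives
\[
|M-\widehat M|\le\max_i\big|(y_i-M_\Ob)_+-(\hat y_i-M_\Ob)_+\big|\le\omega(\delta)\max_iEI_\Ob(x_i).
\]
Since $G$ is $1$-Lipschitz in its first argument, $\sup|EI-\widehat{EI}|\le2\omega(\delta)\max EI_\Ob$. Use this at $x^*$ and at $\hat x$, together with $\widehat{EI}(x^*)\le\widehat{EI}(\hat x)$. \qed

\section{Proof of Lemma \ref{lem:phase}}
For $s\le t$, Lemma \ref{lem:mean} and \eqref{eq:first} give
\[
G(\mu_t(z)-M_s,\sigma_t(z))\le(1+\omega(\delta_{s,t}))\,EI_s(z).
\]
The left side is at least $EI_t(z)$. At an input of $\Ob_t$ it equals $(f(z)-M_s)_+$. Therefore
\begin{equation}\label{eq:growth}
\max(\Lambda_t,\ M_t-M_s)\le(1+\omega(\delta_{s,t}))\,\Lambda_s.
\end{equation}

Start the first phase at $0$. If a phase starts at $p$, start the next one at the first $t\in(p,N)$ with $\delta_{p,t}>1/2$ or $\Lambda_t<\Lambda_p/2$, if there is one. Call this transition type I if $\delta_{p,t}>1/2$, and type II otherwise. The stated properties follow from \eqref{eq:growth} and $\omega(1/2)\le3$.

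By \eqref{eq:energy}, there are at most $4B^2$ transitions of type I. By \eqref{eq:mills}, $\log(1+\omega(\delta))\le C\delta^2$ for $\delta\ge1/2$. So these transitions raise $\log\Lambda$, measured at the starts of phases, by at most $CB^2$ in total. Each transition of type II lowers it by at least $\log2$. The net decrease is at most $L_N$. Hence there are at most $(L_N+CB^2)/\log2$ transitions of type II. \qed

\section{Proof of Theorem \ref{thm:kb}}
Assume $L_N<\infty$ and truncate the run at $N$. To the batch $x_{s+1},\dots,x_t$ assign the interval $\{s,\dots,t-1\}$. These intervals are disjoint, so at most $C(1+B^2+L_N)$ of them meet more than one phase.

For any other batch and $s\le j<t$, we have $\delta_{s,j}\le1/2$ and $\Lambda_s\le8\Lambda_j$. Theorem \ref{thm:value} gives
\[
\Lambda_j-EI_j(x_{j+1})\le24\,\delta_{s,j}\Lambda_s\le192\,\delta_{s,t}\Lambda_j.
\]
So all its experiments are $\eta$-faithful unless $\delta_{s,t}>\eta/192$. By \eqref{eq:energy}, this happens for at most $CB^2/\eta^2$ batches. \qed

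\section{Proof of Theorem \ref{thm:main}}
The acceptance test makes the run $\eta$-faithful. Assume $L_N<\infty$, and consider the rounds that start at some $s<N$. Call a round \emph{cut} if one of its points fails the test. Apart from the last of these rounds, every round that is not cut accepts $n_b$ of the first $N$ experiments. By Lemma \ref{lem:phase}, it suffices to show that at most $C/\eta$ cut rounds start in each phase. The bound on evaluations then follows because each round uses at most $n_b$.

Fix a phase starting at $p$. A round that accepts $x_{s+1},\dots,x_t$ is \emph{interior} if $s$ and $t+1$ both lie in this phase. The interior rounds are consecutive, and at most two other rounds start in the phase. For an interior round, put
\[
\theta=C_1\delta_{s,t}^2\Lambda_s,\qquad\rho=M_{t+1}-M_s,\qquad Q=2(\Lambda_s-\Lambda_t)+4\theta+12\rho.
\]
We claim that
\begin{equation}\label{eq:Q}
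Q\ge0,\qquad\text{and}\qquad Q\ge\eta\Lambda_t\ \text{ if the round is cut.}
\end{equation}
The point $x^*=x_{t+1}$ opens the next round, so $EI_t(x^*)=\Lambda_t$. By \eqref{eq:energy}, $\delta_{s,t}\le\delta_{s,t+1}\le1/2$. Let $S$ be the set defined at time $s$.

\emph{Case 1: $x^*\in S$.} Define
\[
\widehat E=G(\mu_s-M_s,\sigma_t),\qquad\widetilde E=G(\mu_t-M_s,\sigma_t),\qquad\widehat\Lambda=\max_S\widehat E\le\Lambda_s.
\]
Since $0\le M_t-M_s\le\rho$, we have $\widetilde E-\rho\le EI_t\le\widetilde E$. Lemma \ref{lem:mean}, \eqref{eq:second} and $EI_s\le\Lambda_s$ give
\begin{equation}\label{eq:onS}
|\widetilde E(z)-\widehat E(z)|\le\tfrac12\big(\Lambda_s-\widehat E(z)\big)+\theta\qquad(z\in S).
\end{equation}
At $z=x^*$ this yields
\begin{equation}\label{eq:top}
\Lambda_t\le\tfrac12(\Lambda_s+\widehat\Lambda)+\theta,\qquad\text{so}\qquad0\le\Lambda_s-\widehat\Lambda\le2(\Lambda_s-\Lambda_t)+2\theta.
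\end{equation}
In particular, $Q\ge0$.

If the round is cut, the point $\hat x$ that failed the test was drafted directly after $x_{s+1},\dots,x_t$. So $\hat x\in S$ and $\widehat E(\hat x)=\widehat\Lambda$. By \eqref{eq:onS},
\[
EI_t(\hat x)\ge\widehat\Lambda-\tfrac12(\Lambda_s-\widehat\Lambda)-\theta-\rho.
\]
Using both parts of \eqref{eq:top}, we obtain
\[
\eta\Lambda_t<\Lambda_t-EI_t(\hat x)\le\Lambda_s-\widehat\Lambda+2\theta+\rho\le2(\Lambda_s-\Lambda_t)+4\theta+\rho\le Q.
\]

\emph{Case 2: $x^*\notin S$.} Then $a:=\mu_s(x^*)-M_s>\sigma_s(x^*)$. By Lemma \ref{lem:mean}, both $\mu_t(x^*)$ and $\mu_{t+1}(x^*)=f(x^*)$ are within $a/2$ of $\mu_s(x^*)$. Hence
\[
\Lambda_t\le G(3a/2,a)\le2a,\qquad\rho\ge f(x^*)-M_s\ge a/2\ge\Lambda_t/4.
\]
So $Q\ge-2\Lambda_t+3\Lambda_t=\Lambda_t$. This proves \eqref{eq:Q}.

Now sum $Q$ over the interior rounds of the phase. The differences $\Lambda_s-\Lambda_t$ telescope to at most $4\Lambda_p$. The numbers $\delta_{s,t}^2$ sum to at most $1/4$, so $\sum\theta\le C_1\Lambda_p$. Each increment $M_{j+1}-M_j$ occurs in at most two of the terms $\rho$, so $\sum\rho\le8\Lambda_p$. Therefore
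\[
\sum Q\le(104+4C_1)\Lambda_p.
\]
By \eqref{eq:Q}, every term is nonnegative and each cut round contributes at least $\eta\Lambda_p/2$. So at most $2+(208+8C_1)/\eta$ cut rounds start in the phase. \qed

\section{Proof of Corollary \ref{cor}}
We have $|f(z)-\mu_t(z)|=|\langle f,(I-P_{\Ob_t})k_z\rangle_\Hk|\le B\sigma_t(z)$. So \eqref{eq:first} with $\sigma'=0$ gives
\[
\max f-M_t\le(1+\omega(B))\Lambda_t,
\]
which is also contained in \cite[Lemma 8]{bull}. Moreover, $|\mu_0|\le B$ and $|M_0|\le B$, so $\Lambda_0\le2B+1$.

Let $N'$ be the first $t\le N$ with $\max f-M_t<\varepsilon$, or $N$ if there is none. If $N'=0$, there is nothing to prove. Otherwise,
\[
L_{N'}\le\log\frac{(2B+1)(1+\omega(B))}{\varepsilon}\le C(1+B^2)+\log(1/\varepsilon).
\]
Apply Theorem \ref{thm:main} to $N'$. \qed

\section{Proof of Theorem \ref{thm:lb}}
Take the complete $K$-ary tree of depth $D$. Represent each node by the indicator vector of the edges on its path from the root. Squared Euclidean distance then equals tree distance. With $c=\sqrt\eta\le1/8$, the Gaussian kernel of width $l=1/\log(1/c)$ is $k(u,v)=c^{\mathrm{dist}(u,v)}$. This is the covariance of the process
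\[
F(\mathrm{root})=\xi_{\mathrm{root}},\qquad F(v)=cF(v^-)+\sqrt{1-c^2}\,\xi_v,
\]
where $v^-$ is the parent of $v$ and the $\xi_v$ are independent standard normal. Hence
\[
\|f\|_\Hk^2=f(\mathrm{root})^2+\sum_{v\ne\mathrm{root}}\frac{(f(v)-cf(v^-))^2}{1-c^2}.
\]

Let $w$ be a uniformly random leaf, with path $w^0,\dots,w^D=w$ from the root. Put $\alpha=4c\le1/2$. Set $f(w^j)=\alpha$ for $j<D$, $f(w)=1$, and $f(v)=cf(v^-)$ off the path. Then $w$ is the unique maximizer, and
\[
\|f\|_\Hk^2\le D\alpha^2+\frac{(1-4c^2)^2}{1-c^2}\le16\eta D+1.
\]
The initial observation is the root.

\emph{Part 1.} Call an unobserved child of an observed path node a \emph{frontier} node. We show by induction that a faithful run selects only frontier nodes until it reaches $w$. Under this hypothesis, the observed nodes form a subtree containing the root, $M_t=\alpha$, and the frontier is nonempty. Observed nodes have zero EI.

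An unobserved node at distance $j$ from its nearest observed ancestor $u$ has mean $c^jf(u)$ and variance $1-c^{2j}$. So each frontier node has EI equal to
\[
\Lambda:=G\big(c\alpha-\alpha,\sqrt{1-c^2}\big)\in(0,0.4).
\]
Every other unobserved node has mean at most $c^2\alpha$, and so has EI at most $G(c^2\alpha-\alpha,1)$. The formulas for the derivatives of $G$ and the inequality $\Phi(-1/2)>0.3$ give
\[
\Lambda-G(c^2\alpha-\alpha,1)\ge\Phi(-\tfrac12)\,\alpha c(1-c)-0.4c^2\ge0.65\,\eta>\eta\Lambda.
\]
Thus only frontier nodes are $\eta$-faithful, and $\Lambda_t=\Lambda$. The path nodes have $KD$ children in total, so $w$ is reached within $KD$ steps.

\emph{Part 2.} We reveal the path in stages, as is usual in lower bounds on adaptivity (see, e.g., \cite{balk}). We use only two facts. The initial data do not depend on $w$. For each $j$, the values of $f$ outside the subtree rooted at $w^j$ are determined by $w^j$.

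Fix the random bits of the algorithm and let $q=\lceil\log_K(2Dn_b)\rceil$. For $0\le i\le D/q$, let $A_i$ be the event that, for each $1\le r\le i$, no query of round $r$ lies in the subtree rooted at $w^{rq}$. By induction, $w^{iq}$ determines whether $A_i$ holds and, if it does, all outcomes of the first $i$ rounds. It then determines the queries of round $i+1$ as well.

Given $w^{iq}$, the node $w^{(i+1)q}$ is uniform over $K^q$ nodes with disjoint subtrees. Hence
\[
\Pr(A_i\setminus A_{i+1})\le n_bK^{-q}\le1/(2D).
\]
Summing gives $\Pr(A_{\lfloor D/q\rfloor})\ge1/2$. On this event, $w$ is not evaluated in the first $\lfloor D/q\rfloor$ rounds. \qed

\section{Proof of Theorem \ref{thm:lb2}}
The domain consists of two initially observed points $o,o'$ and all strings over $\{-1,1\}$ of length at most $D$. For a string $v$, let $v_i$ be its $i$th letter and $v^i$ its prefix of length $i$. Put $\kappa=D^{-2}$ and $\gamma=D^{-1/2}$. With independent standard normal variables $\xi$, define $F(o)=\xi_o$ and $F(o')=\xi_{o'}$. For $v$ of length $j$, define
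\[
F(v)=\kappa^{j+1}(\xi_v+\gamma\xi_o)+\frac12\sum_{i=0}^{j-1}\kappa^{i+1}\big(v_{i+1}\xi_{v^i}+\gamma\xi_o\big).
\]
Let $k$ be the covariance of $F$. All variances are at most $1$. The map $\xi\mapsto F$ is triangular and invertible, so substituting numbers for $\xi$ gives a function of RKHS norm $\|\xi\|_2$.

Draw $w$ uniformly from $\{-1,1\}^D$. Obtain $f$ by setting $\xi_o=-1$, $\xi_{w^i}=\gamma w_{i+1}$ for $0\le i<D$, and all other variables to zero. Then $\|f\|_\Hk^2=2$. Also $f\le0=f(o')$, so $M_t=0$ throughout.

Suppose $o,o',w^0,\dots,w^{j-1}$ have been observed, where $0\le j\le D$. This reveals exactly the variables indexed by these points. Every bracket in the definition of $F$ has nonpositive posterior mean. There are three kinds of unobserved strings.
\begin{itemize}
\item The string $w^j$ has mean $-\gamma\kappa^{j+1}$ and standard deviation $\kappa^{j+1}$. Its EI is $\tau(-\gamma)\kappa^{j+1}\ge0.35\,\kappa^{j+1}$.
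\item A proper extension of $w^j$ has nonpositive mean and standard deviation at most $(\frac12+2\kappa)\kappa^{j+1}$. Its EI is at most $0.21\,\kappa^{j+1}$.
\item A string that first disagrees with $w$ at letter $i+1\le j$ has mean at most $-\gamma\kappa^{i+1}$ and standard deviation at most $2\kappa^{i+2}$. Its EI is at most $\tau(-\gamma/(2\kappa))\le e^{-D^3/8}<0.21\,\kappa^{D+1}$.
\end{itemize}
So $w^j$ is the only $\frac14$-faithful choice, and $\Lambda_j=\tau(-\gamma)\kappa^{j+1}$. The run is $w^0,\dots,w^D$, and $L_{D+1}=2D\log D$.

The initial data do not depend on $w$. Outside the subtree rooted at $w^j$, the function $f$ depends only on $w_1,\dots,w_j$. Part 2 of the preceding proof therefore applies with $K=2$. \qed

\end{document}
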